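# The Staircase of Tolerance: How Far an Allowed Error Extends Attraction in Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Does a tolerance for error in recall enlarge the region from which a memory can be recalled? Random memories are to be stored in a recurrent network of $n$ threshold neurons so that *every* probe within distance $\rho n$ of a memory is ultimately confined within distance $\epsilon n$ of it. The outcome is governed by the critical radii $1/4, 5/16, 11/32,\dots$, which increase to $1/2$. If $[\epsilon,\rho]$ contains none of them, a linear number of memories can be stored, and for $\epsilon>0$ recall takes at most 18 steps. If it contains one and $\epsilon<\rho$, the number of memories cannot grow with $n$. The best radius of attraction is therefore a staircase function of the tolerance. For exact recall it is $1/4$. If trajectories are also forbidden to leave the tolerance ball, the capacity just above each critical radius falls below any prescribed power of $n$.**

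***Index Terms*—Associative memory, capacity, error tolerance, list decoding, radius of attraction.**

## I. Introduction

How much more error can a neural network correct in its input if some error is tolerated in its output? Venkatesh [1] formulated error-tolerant associative memory with two radii $0\le\epsilon\le\rho<1/2$. Each trajectory starting within distance $\rho n$ of a memory must eventually stay within distance $\epsilon n$ of it. He added the convention that a trajectory never leaves the smaller ball, and bounded the capacity linearly in $n$ by examining one step from each memory. The radius $\rho$ does not appear in that bound. We ask for which pairs $(\epsilon,\rho)$ a linear capacity can actually be attained.

Earlier evidence comes mainly from the outer-product algorithm. McEliece *et al.* [2] showed that it corrects any fraction $\rho<1/2$ of *random* errors with of the order of $n/\log n$ memories. For *arbitrary* errors, Komlós and Paturi [3] proved a radius $\rho=0.024$ with exact recall of fewer than $n/(4\log n)$ memories. They also proved approximate recall of a small linear number, as did Newman [4] in terms of energy barriers. In these worst-case results the balls around different memories are far apart.

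The two-radius formulation remains meaningful when the balls overlap, which happens for $\rho>1/4$. A probe near several memories must then end near *all* of them. One may doubt that a network can arrange this. The outer-product algorithm sends a probe at distances $0.275n$ and $0.225n$ from two memories to the second, and loses the first. Error tolerance does free a few neurons to act as a decoder. However, their initial states are part of the probe and may be arbitrary, and one false instruction can carry the trajectory into the ball of an unrelated memory.

These difficulties can be overcome, and the only obstruction is geometric. Define the *critical radii*
$$r_j=\frac12-\frac1{2^{2j+1}}\binom{2j}{j},\qquad j=1,2,\dots,$$
that is, $1/4,\ 5/16,\ 11/32,\ 93/256,\dots$. We show that the capacity is at least linear if $[\epsilon,\rho]$ contains no critical radius, and bounded if it contains one and $\epsilon<\rho$. For example, at $\rho=0.32$ a tolerance of $0.31$ permits only three memories, while a tolerance of $0.313$ permits a linear number.

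The numbers $r_j$ are not new. They are Blinovsky's zero-rate thresholds for list decoding [5], [6], and $1-2r_j$ is the overlap of a symmetric mixture state of Amit, Gutfreund, and Sompolinsky [7]. The obstruction is the averaging argument familiar from list decoding. Our contribution is to reach these limits with threshold dynamics, from every admissible initial state and with linearly many memories. We borrow the pseudo-inverse from spectral storage [8], a local contraction argument from [3], and one detector per memory from Hamming networks [9]. Retaining all tied memories has also been studied recently in a different, gated model [10].

*Organization:* Section II defines the protocols, and Section III gives two uniform estimates. Section IV proves the classification. Section V examines the convention that trajectories never leave the tolerance ball.

*On Notation:* We put $\mathbb B=\{-1,1\}$, $[m]=\{1,\dots,m\}$, and $\operatorname{sgn}0=1$. The Hamming ball of radius $r$ at $u$ is $B(u,r)$. Norms are Euclidean or operator norms, and $\mathbf 1_S$ is the indicator vector of $S$. The letter $g$ denotes a standard Gaussian variable, and $S_k$ a sum of $k$ independent uniform signs. "With high probability" means with probability tending to one as $n\to\infty$.

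## II. Attraction With Tolerance: Protocols

### A. Networks and Confinement

As in [1], a network is a real $n\times n$ matrix with zero diagonal. It acts synchronously on $\mathbb B^n$ by
$$F(x)_i=\operatorname{sgn}\sum_{l\ne i}w_{il}x_l .$$
There are no thresholds and no neurons beyond these $n$. The memories $u^1,\dots,u^m$ are independent and uniform on $\mathbb B^n$.

EVENT $\mathcal U_{\epsilon,\rho}(n,m)$ [Ultimate Confinement]: *There is a network such that, for every $\alpha\in[m]$ and every $x\in B(u^\alpha,\rho n)$, we have $F^t(x)\in B(u^\alpha,\epsilon n)$ for all sufficiently large $t$.*

We write $\mathcal U^T_{\epsilon,\rho}(n,m)$ when this is required for all $t\ge T$.

EVENT $\mathcal N_\epsilon(n,m)$ [No Exit]: *There is a network that maps each ball $B(u^\alpha,\epsilon n)$ into itself.*

### B. Capacity and Critical Radii

Following [1], $C(n)$ is a *lower capacity function* for an event if, for every $\lambda>0$, its probability tends to one whenever $m\le(1-\lambda)C(n)$. It is an *upper capacity function* if the probability tends to zero whenever $m\ge(1+\lambda)C(n)$. All our events are preserved when memories are deleted.

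Put $\delta_k=\mathbf E|S_k|/k$ and $r_0=0$. The value $r_0$ is not counted as critical. The classical formula for $\mathbf E|S_k|$ gives $\delta_1=1$ and
$$\delta_{2j}=\delta_{2j+1}=\mathbf P\{S_{2j}=0\}=1-2r_j\qquad(j\ge1).$$
Thus the componentwise majority of $2j$ or $2j+1$ memories is at expected distance $r_jn$ from each of them.

## III. Technical Preliminaries

We need estimates that hold for all states at once.

*Lemma 3.1:* Let $X$ be an $N\times M$ matrix with i.i.d. symmetric entries whose magnitudes are stochastically at most $1+|g|$. The following hold with high probability as $N\to\infty$.

1. Every submatrix $X_S$ formed by $s\ge1$ rows satisfies $\|X_S\|^2\le c_1\,(M+s\log(eN/s))$, where $c_1$ is absolute.
2. If the entries are signs, $\eta>0$ is fixed, and $M/N$ is small enough in terms of $\eta$, then $\|N^{-1}X^TX-I\|\le\eta$.

*Proof:* By [11, Thm. 4.4.5], $\|X_S\|\le C(\sqrt s+\sqrt M+t)$ except with probability $2e^{-t^2}$. Take $t^2=3s\log(eN/s)$ and sum over $S$. Part 2 follows from [11, Thm. 4.6.1], which places all singular values in $\sqrt N\pm C(\sqrt M+t)$ with the same exceptional probability. ∎

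Given $\xi_1,\dots,\xi_N\in\mathbb B^M$, the *overlap vector* of $x\in\mathbb B^N$ is
$$q(x)=\frac1N\sum_{i=1}^N x_i\xi_i .$$

*Lemma 3.2:* For every $\eta>0$ there is $c>0$ with the following property. Let $M\le cN$, and let $(\xi_i,y_i)$, $i\in[N]$, be independent copies of $(\xi,y)$, where $\xi$ is uniform on $\mathbb B^M$ and $y$ has dimension at most $3M$. With high probability,
$$\big\|q(x)-\mathbf E\,\xi\operatorname{sgn}\langle y,w\rangle\big\|\le\eta+3\,\mathbf P\{|\langle y,w\rangle|\le\zeta\}^{1/2}$$
for all $w$, all $\zeta\ge0$, and all $x\in\mathbb B^N$ such that $x_i=\operatorname{sgn}\langle y_i,w\rangle$ whenever $|\langle y_i,w\rangle|>\zeta$.

*Proof:* Intersections of two open or closed half-spaces in $(\xi,y)$-space have VC dimension $O(M)$. Fix $\eta'>0$. By the Vapnik–Chervonenkis inequality [12], their empirical and true probabilities all differ by at most $\eta'$, except with probability
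$$\exp\{O(M\log(eN/M))-\eta'^2N/8\}.$$
This tends to zero for small $c$. By Lemma 3.1 we may also assume that the matrix with rows $\xi_i$ has norm at most $\sqrt{2N}$.

Suppose first that $x_i=\operatorname{sgn}\langle y_i,w\rangle$ for all $i$, and let $v$ be a unit vector. Truncating $\langle v,\xi\rangle$ at $\pm R$ changes the empirical and true means of $\langle v,\xi\rangle\operatorname{sgn}\langle y,w\rangle$ by at most $2/R$ and $1/R$. The truncated variable equals
$$-R+\int_{-R}^R\mathbf 1\{\langle v,\xi\rangle>s\}\,ds,$$
so the two truncated means differ by at most $6R\eta'$. The norm in the lemma is therefore at most $3/R+6R\eta'$.

A general $x$ differs from this one in a fraction at most $P+\eta'$ of its components, where $P=\mathbf P\{|\langle y,w\rangle|\le\zeta\}$. This changes $q$ by at most $2\sqrt{2(P+\eta')}$. Choose $R$ large and then $\eta'$ small. ∎

## IV. Attraction With Tolerance: Capacities

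### A. Across a Critical Radius

*Theorem 4.1:* Let $\epsilon<\rho$ and $\epsilon\le r_j\le\rho$ for some $j\ge1$. Then $\mathbf P\{\mathcal U_{\epsilon,\rho}(n,m)\}\to0$ whenever $m\to\infty$.

Suppose further that $r_{j-1}<\epsilon<r_j<\rho$, where $\epsilon=0$ is also allowed if $j=1$. Then the probability tends to one for $m\le2j-1$ and to zero for $m\ge2j$.

*Proof:* A majority vector $v$ of a group of memories minimizes the sum of the distances to them. If all its distances to the group lie in $(\epsilon n,\rho n]$, then $v$ belongs to all the $\rho n$-balls of the group, while the $\epsilon n$-balls have no common point. The event then fails.

For a group of $2j+1$ memories, the vector of distances is a sum of $n$ i.i.d. vectors with mean $(r_j,\dots,r_j)$. Their covariance is nonsingular, because their support contains zero and every coordinate vector. The interval $(\epsilon,\rho]$ contains an open interval with endpoint $r_j$. By the central limit theorem, the group therefore causes failure with probability bounded away from zero. Disjoint groups are independent, which proves the first assertion.

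If $\epsilon<r_j<\rho$, a single group of $2j$ causes failure with high probability, by the law of large numbers.

Finally, under the further hypothesis the majority $v$ of $2j-1$ memories lies, with high probability, in all their $\epsilon n$-balls and has a component $v_l=1$. Give neuron $l$ zero weights, and give every other neuron $i$ the single weight $w_{il}=v_i$. Every trajectory equals $v$ from time 2 on. ∎

### B. Exact Recall

Below $1/4$ no tolerance is needed. We give the memory components random Gaussian magnitudes on the output side of the storage rule. The overlaps then evolve by an arcsine law, which always favors the largest one.

*Theorem 4.2:* For every $\rho<1/4$ there are $c,\epsilon_0>0$ such that, if $m\le cn$, then with high probability some network has both of the following properties.

1. Every state in $B(u^\alpha,\rho n)$ reaches $u^\alpha$ in $O(\log n)$ steps.
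2. Every ball $B(u^\alpha,d)$ with $0\le d\le\epsilon_0n$ is mapped into itself.

*Proof:* Let $U$ be the $n\times m$ matrix of memories, with rows $\xi_i$. Let $Z$ have rows $z_i$ with entries $z_i^\alpha=u_i^\alpha(|g_i^\alpha|+\kappa)$, where the Gaussians are independent and $0<\kappa\le1/100$. Take the weight matrix
$$Z(U^TU)^{-1}U^T$$
with its diagonal deleted. We choose small constants in the order $\kappa,\epsilon_0,\eta,c$.

Put $p(x)=(U^TU)^{-1}U^Tx$. By Lemma 3.1, $\|p(x)-q(x)\|\le\eta$ for all $x$, and each deleted entry has magnitude at most $\zeta=2c_1(m+\log en)/n$. Hence the input to neuron $i$ is within $\zeta$ of $\langle z_i,p(x)\rangle$.

Define $\Phi_\kappa(p)=\mathbf E\,\xi\operatorname{sgn}\langle z,p\rangle$. If some component of $p$ is at least $1/8$, then $\langle z,p\rangle$ has density at most 4. For small $c$, Lemma 3.2 therefore gives
$$\|p(F(x))-\Phi_\kappa(p(x))\|\le2\eta\tag{1}$$
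for all such states. The rest of the argument is deterministic, so it suffices to treat $u^1$.

*Step 1: approach.* When $p_1>0$, put
$$s(p)=\frac{\|(p_2,\dots,p_m)\|}{p_1},\qquad t(p)=\max_{\alpha\ge2}\frac{|p_\alpha|}{p_1}.$$
For $x\in B(u^1,\rho n)$ we have $q_1\ge1-2\rho>1/2$. For $\alpha\ge2$ we also have
$$q_1+|q_\alpha|\le1+|\langle u^1,u^\alpha\rangle|/n\le1+\eta.$$
So there is $t_0\in[1/2,1)$, depending only on $\rho$, such that $p(x)$ lies in
$$\mathcal A=\{p:\ p_1\ge1/8,\ s(p)\le4,\ t(p)\le t_0\}.$$

For $\kappa=0$ the vector $z$ is Gaussian and $\xi=\operatorname{sgn}z$. Sheppard's formula gives
$$\Phi_0(p)_\alpha=\frac2\pi\arcsin\frac{p_\alpha}{\|p\|}.$$
On $\mathcal A$ we have $v=p_1/\|p\|\ge17^{-1/2}$, so $\Phi_0(p)_1\ge1/7$. The power series of the arcsine gives
$$t\arcsin v-\arcsin(tv)\ge t(1-t^2)v^3/6\qquad(0\le t\le1).$$
Thus, on $\mathcal A$, the map $\Phi_0$ multiplies both $s$ and $t$ by at most $1-2\lambda$, for some $\lambda=\lambda(\rho)>0$.

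For a unit vector $p$, introducing $\kappa$ changes $\operatorname{sgn}\langle z,p\rangle$ with probability at most
$$\mathbf P\{|g|\le\kappa^{2/3}\}+\mathbf P\{|\langle\xi,p\rangle|\ge\kappa^{-1/3}\}\le2\kappa^{2/3}.$$
By Bessel's inequality, $\|\Phi_\kappa(p)-\Phi_0(p)\|\le3\kappa^{1/3}$.

Take $\kappa$ and $\eta$ so small that this error, together with that in (1), changes $s$ and $t$ by at most $\lambda/20$ and leaves $p_1\ge1/8$. The trajectory then stays in $\mathcal A$, and successive values of $s$ satisfy $s'\le(1-2\lambda)s+\lambda/20$. After a bounded number of steps, $s\le1/20$ permanently.

*Step 2: contraction, uniformly in $\kappa$.* Put $Y=\sum_{\alpha\ge2}z^\alpha p_\alpha/p_1$ and $\psi(y)=\mathbf E\operatorname{sgn}(z^1+y)$. Then
$$|\psi(y)|=\mathbf P\{|z^1|<|y|\}\le0.8|y|,\qquad \mathbf EY^2\le(1+\kappa)^2s^2 .$$
Also $\Phi_\kappa(p)_1=1-\mathbf E|\psi(Y)|\ge1-0.81s$, while $\Phi_\kappa(p)_\alpha=\mathbf E\,\xi^\alpha\psi(Y)$ for $\alpha\ge2$. By Bessel's inequality these remaining components have norm at most $0.81s$.

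For $s\le1/20$, equation (1) now gives $s'\le0.85s+O(\eta)$. After a bounded number of further steps, $q_1\ge1-O(\eta)$. For small $\eta$ the state is then in $B(u^1,\epsilon_0n)$.

*Step 3: exact convergence.* Let $x$ be at distance $d$ from $u^1$, where $1\le d\le\epsilon_0n$. Put $b=p(x)-p(u^1)$ and $\Delta=c_1(m+d\log(en/d))$. Lemma 3.1 gives $\|b\|^2\le16d\Delta/n^2$.

We have $u_i^1\langle z_i,p(u^1)\rangle=|z_i^1|\ge\kappa$, and we may assume $\zeta\le\kappa/2$. So $u^1$ is fixed, and neuron $i$ can err at $x$ only if $|\langle z_i,b\rangle|\ge\kappa/2$. If $\lceil d/2\rceil$ neurons erred, Lemma 3.1 applied to their rows of $Z$ would give
$$\kappa^2d/8\le\Delta\|b\|^2\le16d(\Delta/n)^2.$$
This is false once $\epsilon_0$ and $c$ make $\Delta/n<\kappa/12$. Hence each step at least halves the distance, which proves both assertions. ∎

### C. Between Critical Radii

*Theorem 4.3:* If $r_j<\epsilon\le\rho<r_{j+1}$ for some $j\ge0$, then there is $c>0$ such that $cn$ is a lower capacity function for $\mathcal U^{18}_{\epsilon,\rho}(n,m)$.

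The network will list the memories near the probe and settle at an approximate majority of them. A small *controller* issues commands to the other, *visible*, neurons. Each command names the overlaps it expects to find, and if they are absent the visible neurons produce noise. A new list can be installed only after the visible neurons pass through four key patterns in order. By that time the controller has read the true probe.

*Proof:* We fix the constants, build the two parts, and then follow a trajectory.

*Step 1: constants.* Let $K=2j+1$, so that $\delta_{K+1}<1-2\rho\le1-2\epsilon<\delta_K$. Choose $\gamma>0$ with
$$\delta_{K+1}+8\gamma<1-2\rho,\qquad 1-2\epsilon<\delta_K-2\gamma.$$
Put $\theta_0=\delta_{K+1}+3\gamma$ and $\theta_1=\theta_0+3\gamma$. For $1\le k\le K$ and $\beta\ge0$, define
$$f_k(\beta)=k^{-1}\,\mathbf E\,S_k\operatorname{sgn}(S_k+\tfrac12+\beta g).$$
Then $0\le f_k\le\delta_k$, and $f_k(\beta)\to0$ as $\beta\to\infty$. As $\beta\to0$,
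$$\delta_k-f_k(\beta)\le2\,\mathbf P\{\beta|g|\ge\tfrac12\}=o(\beta).$$
We may therefore choose $A$, and then $\tau\in(0,\gamma)$, so that for all $k\le K$,
$$f_k(\beta)\le\gamma\ \text{ if }\beta\ge A\gamma,\qquad f_k(\beta)\ge\delta_k-\tau/2\ \text{ if }\beta\le3AK\tau.\tag{2}$$
Put $\eta=\tau/4$. The constant $c$ is chosen last.

The first $N=\lceil(1-\gamma/2)n\rceil$ neurons are visible, and from now on $x$ denotes their state. Add four independent uniform key patterns, with indices $\pi_l=m+l$ for $l\in[4]$. Let $M=m+4$, and let $\xi_i\in\mathbb B^M$ collect the $i$th components of all the patterns. Whatever the other neurons do,
$$\begin{aligned}\text{full state}\in B(u^\alpha,\rho n)&\ \Longrightarrow\ q_\alpha(x)\ge1-2\rho-\gamma>\theta_1,\\ q_\alpha(x)\ge\delta_K-\gamma&\ \Longrightarrow\ \text{full state}\in B(u^\alpha,\epsilon n).\end{aligned}\tag{3}$$

We use three terms:

- The *list* of $x$ is $L(x)=\{\alpha\in[m]:q_\alpha(x)\ge\theta_0\}$.
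- The state $x$ is *active* if $q_\alpha(x)\ge\theta_1$ for some $\alpha\in[m]$.
- It is *clean* if it is active and $q_\alpha(x)\ge\delta_{|L(x)|}-\tau$ for all $\alpha\in L(x)$.

With high probability every list has at most $K$ members. Indeed, if $|S|=K+1$, the sum $\sum_{\alpha\in S}q_\alpha(x)$ is maximized by $x_i=\operatorname{sgn}(\langle\xi_i,\mathbf 1_S\rangle+\frac12)$. By Lemma 3.2 the maximum is at most $(K+1)(\delta_{K+1}+\eta)<(K+1)\theta_0$.

*Step 2: the visible neurons.* A *command* consists of an expected overlap vector $e$ and an output set $S$. For $L\subseteq[m]$ with $1\le|L|\le K$, the commands are:

| Command | $e$ | $S$ |
|---|---|---|
| hold $L$ | $\delta_{\lvert L\rvert}\mathbf 1_L$ | $L$ |
| key 1 | $0$ | $\{\pi_1\}$ |
| key $l$, for $l=2,3,4$ | $\mathbf 1_{\{\pi_{l-1}\}}$ | $\{\pi_l\}$ |
| enter $L$ | $\mathbf 1_{\{\pi_4\}}$ | $L$ |

One controller neuron has zero weights, so its state $h$ equals 1 at all times $t\ge1$. The *bit* carried by a controller neuron in state $y$ is the linear form $(y+h)/2$.

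The command register has a mode bit for each of $2K+4$ types: the four keys, and hold and enter for each size $k\le K$. Each hold or enter type also has $m$ address bits. Consider the following equations:

- the mode bits sum to $h$;
- the address bits of each type of size $k$ sum to $k$ times its mode bit.

Using the discrepancies as digits in a large base, combine these into one integer-valued linear form $G$ that vanishes exactly when they all hold.

When $h=1$ and $G=0$, the register encodes exactly one command, and $e$ and $s=\mathbf 1_S$ are fixed linear functions of its bits. When $G\ne0$ we call the register *blank*. When $h=-1$ and $G=0$, the bits and the linear functions are the negatives of those of a command.

Let $a_i$ be independent standard Gaussian vectors in $\mathbb R^M$. Visible neuron $i$ computes
$$x_i'=\operatorname{sgn}\big(A\langle a_i,q(x)-e\rangle+\langle\xi_i,s\rangle+\tfrac12h+\Lambda G\big),\tag{4}$$
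with the term in $x_i$ deleted. Here $\Lambda$ is large enough to dominate all other terms when $G\ne0$. The argument of (4) is a homogeneous linear form in the states of the other neurons, as the model requires.

With high probability every deleted coefficient $A\langle a_i,\xi_i\rangle/N$ has magnitude at most $\zeta=N^{-1/3}$. Since $|S_k+\frac12|\ge\frac12$, we have $\mathbf P\{|S_k+\frac12+\beta g|\le\zeta\}=O(\zeta)$ uniformly in $\beta$. Apply Lemma 3.2, with accuracy $\eta/2$, to $y_i=(a_i,\xi_i,1)$. With high probability the following hold for all states:

- If the register is blank, then $\|q(x')\|\le\eta$.
- If $h=1$ and the command is $(e,S)$, then
$$\big\|q(x')-f_{|S|}\big(A\|q(x)-e\|\big)\mathbf 1_S\big\|\le\eta.\tag{5}$$
- If $h=-1$ and $G=0$, then $q(x')$ is within $\eta$ of a nonpositive multiple of some $\mathbf 1_S$, so no component exceeds $\eta$.

Together with (2), these give three properties of a transition $x\mapsto x'$.

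**(a)** *If $q_\alpha(x')>2\gamma$ for some $\alpha\in[M]$, then $h=1$ and the register holds a command $(e,S)$ with $\alpha\in S$ and $\|q(x)-e\|<\gamma$. If $x'$ is active, then also $L(x')=S$.*

In every other case that component is at most $\gamma+\eta$. For the last assertion, (5) puts the components in $S$ above $\theta_1-2\eta>\theta_0$ and the others at or below $\eta$.

**(b)** *If $h=1$, the command is $(e,S)$, and $\|q(x)-e\|\le3K\tau$, then $\|q(x')-\delta_{|S|}\mathbf 1_S\|\le3K\tau$. If moreover $S\subseteq[m]$, then $x'$ is clean with list $S$.*

Here the coefficient in (5) lies in $[\delta_{|S|}-\tau/2,\ \delta_{|S|}]$.

**(c)** *If $x'$ is clean with list $L$, then $\|q(x')-\delta_{|L|}\mathbf 1_L\|\le3K\tau$.*

By (a), equation (5) holds with $S=L$, and its coefficient lies in $[\delta_{|L|}-\tau-\eta,\ \delta_{|L|}]$.

In particular, by (b) and (c), the command hold $L$ keeps a clean state with list $L$ clean, with the same list, at any time $t\ge1$.

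*Step 3: the controller.* Let $x_t$ be the visible state at time $t$, and suppose $x_0$ is active. We assume nothing about the register at times $0,\dots,4$. For $t\ge5$, let $t^*$ be the latest time not exceeding $t-5$ at which the state is active. Put $\ell=t-5-t^*$ and $L=L(x_{t^*})$. The register at time $t$ is to contain:

| $\ell$ | Contents |
|---|---|
| 0 | hold $L$ if $x_{t^*}$ is clean, otherwise blank |
| 1 | blank |
| 2, 3, 4, 5 | key $\ell-1$ |
| 6 | enter $L$ |
| 7 to 11 | hold $L$ |
| over 11 | blank |

This rule is realized by a feedforward circuit.

- For each $\alpha\in[m]$ and each $\theta\in\{\theta_0,\theta_1,\delta_1-\tau,\dots,\delta_K-\tau\}$, layer 1 computes the two signs $\operatorname{sgn}(q_\alpha(x)\pm\theta h)$. For either value of $h$, both equal 1 exactly when $q_\alpha(x)\ge\theta$.
- From time 1 on, $h$ supplies thresholds. Layer 2 takes the conjunction of each pair.
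- Layer 3 forms a *record*. It contains the $m$ membership bits of $L(x)$ and, for each $\theta$ and $k\le K$, a bit saying whether at least $k$ memories have overlap at least $\theta$. These boundedly many counting bits determine activity, $|L(x)|$, and cleanliness.
- Eleven further layers copy the record in succession.

At time $t-2$ the twelve records describe those of $x_{t-5},\dots,x_{t-16}$ that have nonnegative index. Since $x_0$ is active, the rule never consults a record with negative index. Each register bit is a fixed Boolean function of boundedly many record bits. Two more layers compute it in disjunctive normal form, the second being the register itself.

The circuit has $O(m)$ neurons, with a constant depending on $K$, and no self-connections. It fits among the $n-N$ available neurons when $c$ is small. Unused neurons are disconnected.

*Step 4: the trajectory.* Let $x_0$ be active and put $L=L(x_0)$. We claim that $x_t$ is clean with list $L$ for all $t\ge18$. By (3), this proves the theorem.

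Let $\sigma\le\infty$ be the last time of the initial run of active states. If $x_t$ and $x_{t+1}$ are both active, (a) forces the command at time $t$ to be a hold, and both states have its list. So the list is $L$ throughout the run, and the commands before time $\sigma$ are all hold $L$.

Suppose $\sigma\ge7$. At time 6 we have $\ell=0$ and the command is a hold, so $x_1$ is clean. Hence $x_1,\dots,x_7$ are clean. Inductively, each later command is determined by a clean state and is hold $L$. The claim follows.

Now suppose $\sigma\le6$, and consider any time $t$ with $x_t$ inactive and $x_{t+1}$ active. By (a), the command at time $t$ is an enter command, since a hold would require $x_t$ to be active. Thus $q_{\pi_4}(x_t)>1-\gamma>2\gamma$.

Apply (a) repeatedly backwards. Each state encountered is within $\gamma$, in overlap, of a key or of zero. It is therefore inactive, so it is not the initial state and has a predecessor. We find that $t-4\ge1$ and that the commands at times $t-4,\dots,t$ are key 1, key 2, key 3, key 4, enter.

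At times $5,\dots,\sigma+6$, however, we have $\ell\le1$, so the register contains a hold or is blank. Since $t\ge5$, this forces $t-4\ge\sigma+7$. Consequently $x_{\sigma+1},\dots,x_{\sigma+11}$ are all inactive.

At times $\sigma+6,\dots,\sigma+16$ the controller therefore runs through $\ell=1,\dots,11$ with list $L$. The blank gives $\|q(x_{\sigma+7})\|\le\eta$. Property (b) then applies in turn to the four keys, the enter command, and the five holds. Hence $x_{\sigma+12},\dots,x_{\sigma+17}$ are clean with list $L$.

From time $\sigma+17$ on, each command is determined by a clean state and is hold $L$. As $\sigma+12\le18$, the claim is proved. ∎

### D. The Staircase

Theorems 4.1–4.3 combine as follows.

*Corollary 4.4:* Let $0\le\epsilon<\rho<1/2$. The event $\mathcal U_{\epsilon,\rho}(n,m)$ has a linear lower capacity function if and only if $[\epsilon,\rho]$ contains no critical radius. Otherwise every sequence tending to infinity is an upper capacity function. For noncritical $\epsilon$, the supremum of the radii of attraction attainable at linear capacity is
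$$\rho^*(\epsilon)=\min\{r_j:\ r_j>\epsilon\}.$$

*Remark:* The linear order in Theorem 4.2 is optimal, because $2n$ is a capacity function for fixed points [1, Cor. 4.2]. For $\epsilon<\rho$ the order in Theorem 4.3 is optimal for any fixed recall time $T$, by the following routine count.

Form probes by flipping memory components independently with probability $\rho'\in(\epsilon,\rho)$, and let $m=Cn$ with $C\ge1$. With high probability all probes lie in their $\rho n$-balls. Given the probes, Sauer's lemma allows at most $(eC)^{n^2T}$ tuples of states at time $T$. Each tuple is within tolerance of the memories with conditional probability at most $\exp\{-2(\rho'-\epsilon)^2Cn^2\}$. The product tends to zero for large $C$.

## V. Extensions

The no-exit convention was adopted in [1] as a technical convenience. By Theorem 4.2, it does not affect the order of the capacity when $\rho<1/4$ and the tolerance is small enough. The network of Theorem 4.3, in contrast, may leave a ball before returning to it. Just above each critical radius, this cannot be avoided.

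*Theorem 5.1:* For every $j\ge1$ and $c>0$ there is $\gamma>0$ such that, if $r_j<\epsilon<r_j+\gamma$, then $n^c$ is an upper capacity function for $\mathcal N_\epsilon(n,m)$.

*Proof:* We may take $c\le1/2$ and $m=\lceil n^c\rceil$. Put $k=2j$. Implied constants depend only on $j$ and $c$, and $n$ is large. Let $\xi_l=(u_l^\alpha)_{\alpha\in[m]}$. We test the network on majorities of $k$ memories whose ties are filled in at random.

*Step 1: the tests.* Choose $\alpha_1,\dots,\alpha_k$ independently and uniformly from $[m]$. Let $v_l\in\{-1,0,1\}$ be the sign of $\sum_su_l^{\alpha_s}$, with value 0 at a tie, and let $D=\{l:v_l=0\}$. The test state $x$ equals $v$ off $D$ and equals $y$ on $D$, where $y$ is chosen in one of two ways.

- In the first test, $y$ is uniform on $\mathbb B^n$.
- In the second, $y_l=\operatorname{sgn}g_l$, where $g_l=\langle a,\xi_l\rangle/\sqrt m$ and $a$ is standard Gaussian in $\mathbb R^m$.

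With high probability the chosen indices are distinct and $\max_\alpha|a_\alpha|/\|a\|=o(1)$. By the Berry–Esseen theorem, deleting the $k$ chosen terms from $g_l$ then changes its sign with probability $o(1)$. The $\xi_l$ are independent, so in both tests $x$ is with high probability at distance $(r_j+o(1))n$ from each chosen memory. By Markov's inequality this remains true conditionally on the memories, outside a set of memories of probability $o(1)$.

Put $R_{ll'}=\langle\xi_l,\xi_{l'}\rangle/m$ and $P_i=\{\alpha:u_i^\alpha=-1\}$. Hoeffding's inequality gives, with high probability and for all $l\ne i$,
$$|P_i|\ge m/3,\qquad |R_{il}|\le n^{-c/3},\qquad \Big|\frac1{|P_i|}\sum_{\alpha\in P_i}u_l^\alpha\Big|\le n^{-c/3}.$$
Fix memories with all these properties, and suppose a network satisfies the no-exit condition.

With high probability $x$, and hence $F(x)$, lies in all $k$ chosen balls. The state $x$ minimizes the sum of the $k$ distances, and each $l\notin D$ with $F(x)_l\ne v_l$ adds at least 2 to this sum. So the expected number of such $l$ is $O(\gamma n)$ in each test. Some neuron $i$ is therefore of this kind with probability $O(\gamma)$ in both tests.

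Let $w$ be its weight vector, so $w_i=0$. From now on condition on $\alpha_1,\dots,\alpha_k\in P=P_i$. This event has probability at least $3^{-k}$ and makes $v_i=-1$. Write
$$\langle w,x\rangle=Z-V,\qquad V=-\langle w,v\rangle,\qquad Z=\sum_{l\in D}w_ly_l.$$
Given the indices, $Z$ is symmetric. In both tests, therefore,
$$\mathbf P\{|Z|\ge V\}=O(\gamma).\tag{6}$$
In particular $w\ne0$ when $\gamma$ is small.

*Step 2: normalization.* Let $H_p$ be the orthonormal Hermite polynomials. We have $\operatorname{sgn}=\sum_{p\text{ odd}}h_pH_p$, where every $h_p$ with $p$ odd is nonzero. For $b\in\mathbb R^n$ define the seminorms
$$\|b\|_{(p)}^2=\sum_{l,l'}b_lb_{l'}R_{ll'}^p=\mathbf E\Big(\sum_lb_lH_p(g_l)\Big)^2.$$
Fix an odd $p_0\ge6/c$. For $p\ge p_0$ the off-diagonal entries $R_{ll'}^p$ have magnitude at most $n^{-2}$, so $\|b\|_{(p)}^2=(1+O(1/n))\|b\|^2$. Scale $w$ so that $\sup_{p\text{ odd}}\|w\|_{(p)}=1$.

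For $J\subseteq[k]$ put $u^J=\prod_{s\in J}u^{\alpha_s}$, with all products componentwise. Averaging the indices over all of $[m]$ would turn $\|wu^J\|_{(p)}^2$ into $\|w\|_{(p+|J|)}^2$. Hence
$$\mathbf E\|wu^J\|_{(p)}^2\le3^k\|w\|_{(p+|J|)}^2\qquad(p\ge0).\tag{7}$$

The vector $v$ is a fixed linear combination of the $u^J$ with $|J|$ odd. Likewise $\mathbf 1_D$ is a combination of those with $|J|$ even, with constant term $\delta_k$. By (7), $\mathbf EV^2$ and $\mathbf EZ^2$ are $O(1)$ in both tests. The Cauchy–Schwarz inequality and (6) now give
$$\mathbf E(|Z|-V)_+=O(\sqrt\gamma).\tag{8}$$

*Step 3: $\mathbf EV$ is bounded away from zero.* Let $\mu$ be the sum of the values of $\mathbf E|Z|$ in the two tests. Let $\bar u_l$ be the average of $u_l^\alpha$ over $\alpha\in P$. Then
$$\mathbf P\{l\in D\}=\delta_k(1-\bar u_l^2)^j,$$
which is at least $\delta_k/2$ for $l\ne i$. Since $w_i=0$,
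$$\mathbf E\|w\mathbf 1_D\|\ge\mathbf E\|w\mathbf 1_D\|^2/\|w\|\ge\delta_k\|w\|/2.$$
Khintchine's inequality in the first test gives $\|w\|=O(\mu)$. Thus $\|w\|_{(p)}=O(\mu)$ for $p\ge p_0$.

In the second test, condition on the indices. The Hermite terms of $Z$ of degree at least $p_0$ have total $L^2$ norm $O(\|w\|)$. The remaining terms form a Gaussian polynomial of degree less than $p_0$. By hypercontractivity [13, Ch. 5], its $L^2$ norm is at most a constant times its $L^1$ norm. Orthogonality of the degrees gives $\mathbf E\|w\mathbf 1_D\|_{(p)}=O(\mu)$ for odd $p<p_0$.

By the expansion of $\mathbf 1_D$, the triangle inequality, and (7),
$$\delta_k\|w\|_{(p)}\le\mathbf E\|w\mathbf 1_D\|_{(p)}+O\Big(\sum_{s=1}^j\|w\|_{(p+2s)}\Big).$$
Downward induction gives $\|w\|_{(p)}=O(\mu)$ uniformly over odd $p$, so $\mu=\Omega(1)$. By (8), $\mathbf EV=\Omega(1)$ when $\gamma$ is small.

*Step 4: the contradiction.* Put $\lambda_p=\sum_lw_l\bar u_l^{\,p}$. For odd $p<p_0$, the averaging used for (7) gives $|\lambda_p|\le3^{p/2}\|w\|_{(p)}=O(1)$. Also $|\lambda_p|\le\sqrt n\,\|w\|\,n^{-cp/3}$, so $\sum_{p\ge p_0}|\lambda_p|=o(1)$. Now $\mathbf EV$ is a fixed linear combination of $\lambda_1,\lambda_3,\dots,\lambda_{k-1}$. Hence $|\lambda_p|=\Omega(1)$ for some odd $p<p_0$.

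In the second test put $\Gamma=|P|^{-1/2}\sum_{\alpha\in P}a_\alpha$. This standard Gaussian has correlation $\chi\bar u_l$ with $g_l$, where $\chi=\sqrt{|P|/m}\in[1/2,1]$. Therefore
$$\mathbf E[Z\mid\Gamma]=\sum_{p\text{ odd}}h_p\chi^p\nu_pH_p(\Gamma),\qquad \nu_p=\delta_k\sum_{s=0}^j(-1)^s\binom js\lambda_{p+2s}.$$
The relation between the $\nu_p$ and the $\lambda_p$ is triangular. So $|\nu_p|=\Omega(1)$ for some odd $p<p_0$, and the terms with $p\ge p_0$ have total $L^2$ norm $o(1)$.

Thus $\mathbf E[Z\mid\Gamma]$ is within $o(1)$, in $L^2$, of $Q(\Gamma)$, where $Q$ lies in a compact set of nonzero odd polynomials of degree less than $p_0$. This set depends only on $j$ and $c$. Every such polynomial is unbounded, and $\mathbf EV=O(1)$. By compactness,
$$\mathbf E\big(|Q(\Gamma)|-\mathbf EV\big)_+=\Omega(1).$$

On the other hand, $V$ is independent of $\Gamma$. Jensen's inequality and (8) give
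$$\mathbf E\big(|\mathbf E[Z\mid\Gamma]|-\mathbf EV\big)_+\le\mathbf E(|Z|-V)_+=O(\sqrt\gamma).$$
These estimates are incompatible for small $\gamma$ and large $n$. ∎

## VI. Conclusions

Error tolerance enlarges the worst-case radius of attraction in discrete steps. Exact recall already attains every radius below $1/4$ at linear capacity. Further tolerance adds nothing until it passes $1/4$, when the attainable radius jumps to $5/16$, and the same happens at every later critical radius. Radii arbitrarily close to $1/2$ are available with a recall time that does not depend on the radius. Just above a critical radius, linear capacity requires that some trajectories leave the tolerance ball before they settle.

We have not determined the constants in the linear capacities, the cases $\epsilon=\rho=r_j$, or the no-exit capacity for general $\epsilon$. Our networks are asymmetric, and it is open whether symmetric weights attain the same staircase.
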